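\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Dynamic Programming Principle for Control Problems driven by General L\'{e}vy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the dynamic programming principle of Goldys and Wu, which holds at stopping times for Lipschitz coefficients, a compact control set, bounded continuous rewards and an arbitrary L\'{e}vy measure. The proof reduces the problem to a choice from one countable list of controls. It uses neither continuity of the value function nor regular conditional probabilities.
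\end{abstract}

\end{frontmatter}

\section{Introduction}

The dynamic programming principle (DPP) allows a stochastic control problem to be cut in two at a stopping time $\tau$. If $V$ is the value function, $f$ the running reward, $\cA_s$ the set of admissible controls and $X$ the state started from $x$ at time $s$, it reads
\begin{equation}\label{eqn:intro}
V(s,x)=\sup_{u\in\cA_s}\E\Big(\int_s^\tau f(t,X_t,u_t)\,dt+V(\tau,X_\tau)\Big).
\end{equation}
Precise definitions are given in Section 2.

Several routes to (\ref{eqn:intro}) are known. Krylov \cite{Kry80} passes through step controls and supermartingales. Bouchard and Touzi \cite{BouT11} obtain a weak form of the DPP from a covering argument and a conditional, or pseudo-Markov, property of the controlled process. That property is delicate to justify even for diffusions \cite{ClaTT16}. El Karoui and Tan \cite{ElkT13} use measurable selection on a space of laws. Peng \cite{Pen97} avoids the pseudo-Markov property by approximating a control with finitely many controls independent of the past, one of which is chosen according to the past; see \cite{WuY08} for an account in English, and \cite{LiP09,SonW26} for equations with jumps. In \cite{WuY08,SonW26} this is done at deterministic times, for Lipschitz rewards and square integrable states. The state is then discretized inside $V$, so the continuity of $V$ has to be proved first.

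For a general L\'{e}vy measure the state need not have any moments. Goldys and Wu \cite{GolW16} proved (\ref{eqn:intro}) in this case, for Lipschitz coefficients, a compact control set and bounded continuous rewards. They introduce the value functions of problems with truncated jumps, and derive for each truncation a modulus of continuity that is uniform in the control. They then combine the pseudo-Markov property, a partition of the state space and optional sampling, and finally remove the truncation. Bondi and Priola \cite{BonP23} also allow large jumps, under different hypotheses. Their proof constructs a regular stochastic flow and applies a measurable selection theorem.

We prove the theorem of \cite{GolW16} under the same hypotheses. The idea is to let the controller ignore the noise for a short while after $\tau$. We fix one sequence of controls $v^1,v^2,\dots$, where $v^k$ observes only the noise after a deterministic time $p_k$. Since the noise is right-continuous, every control is approximated after $\tau$ by the following procedure: at time $\tau$ choose an index $k$ with $p_k\geq\tau$, and then use $v^k$. Such a $v^k$ does not look at the past, so the ordinary strong Markov argument gives its reward exactly, as a function of $(\tau,X_\tau)$. What remains is to maximize over an integer.

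Both halves of (\ref{eqn:intro}), and the measurability of $V$, then come from a single chain of equalities. As $V$ is never evaluated at an approximating point, we need no regularity of $V$ and no modulus of continuity uniform in the control. Nor do we need the pseudo-Markov property, essential suprema, optional sampling or a selection theorem.

The closest earlier argument is Peng's density argument. Our Lemma \ref{lemma:density} is a delayed and countable form of it which holds at stopping times. The use of a control of $\cA_p$ from a starting time earlier than $p$ occurs in the covering argument of \cite{BouT11}. Approximation by finitely generated step controls is used in \cite{Kry80,BonP23}. The truncation of large jumps is that of \cite{GolW16}; here it serves only to prove Lemma \ref{lemma:continuity}.

Section 2 describes the problem and states the theorem. Section 3 contains the lemmas, and Section 4 deduces the DPP from them.

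\section{Problem Formulation}

The setting is that of \cite{GolW16}. Fix $T>0$ and put $\R^q_0=\R^q\setminus\{0\}$. The completed Wiener-Poisson space $(\Omega,\cF,\Pb)$ carries an $m$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times\R^q_0$ with intensity $dt\,\nu(d\eta)$. The only condition on $\nu$ is
\[
\int_{\R^q_0}(|\eta|^2\wedge1)\,\nu(d\eta)<\infty .
\]
We write $\tilde N(dt,d\eta)=N(dt,d\eta)-dt\,\nu(d\eta)$.

For $s\in[0,T]$, let $\mathbb{F}^s=(\cF^s_t)_{t\in[0,T]}$ be the right-continuous completed filtration generated by the increments of $W$ and $N$ after time $s$. It is trivial before $s$. We put $\cF_t=\cF^0_t$, and recall that $\cF_t$ and $\cF^t_T$ are independent. Given a nonempty compact set $A\subset\R^\ell$, let $\cA_s$ be the set of $\mathbb{F}^s$-predictable processes $u:[0,T]\times\Omega\to A$. Let $\cT_{[s,T]}$ be the set of $\mathbb{F}^s$-stopping times with values in $[s,T]$. Observe that
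\[
\cA_t\subset\cA_s\qquad\text{for } s\leq t .
\]

For $u\in\cA_s$, the state $X=X^{u,s,x}$ starts from $X_s=x\in\R^d$ and solves
\begin{equation}\label{eqn:sde}
\begin{split}
dX_t={}&b(t,X_{t-},u_t)\,dt+\sigma(t,X_{t-},u_t)\,dW_t\\
&+\int_{0<|\eta|<1}\gamma(t,X_{t-},u_t,\eta)\,\tilde N(dt,d\eta)\\
&+\int_{|\eta|\geq1}\gamma(t,X_{t-},u_t,\eta)\,N(dt,d\eta).
\end{split}
\end{equation}
The coefficients $b$ and $\sigma$ are continuous, with values in $\R^d$ and $\R^{d\times m}$. The coefficient $\gamma$ is Borel, $\R^d$-valued, and continuous in its first three arguments for each $\eta$. The following is assumed throughout.

\medskip
\noindent\textbf{Assumption 1.} There are a constant $C$ and, for each $M\geq1$, a constant $C_M$ such that for $t\in[0,T]$, $a\in A$, $x,y\in\R^d$ and $0<|\eta|<M$,
\begin{align*}
|b(t,x,a)-b(t,y,a)|+|\sigma(t,x,a)-\sigma(t,y,a)|&\leq C|x-y|,\\
|\gamma(t,x,a,\eta)-\gamma(t,y,a,\eta)|&\leq C_M|\eta||x-y|,\\
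|\gamma(t,x,a,\eta)|&\leq C_M|\eta|(1+|x|).
\end{align*}

Since $[0,T]\times A$ is compact, $b$ and $\sigma$ also grow at most linearly in $x$, uniformly in $(t,a)$. Given bounded continuous real functions $f$ and $h$, the revenue functional and the value function are
\begin{gather*}
V^u(s,x)=\E\Big(\int_s^T f(t,X^{u,s,x}_t,u_t)\,dt+h(X^{u,s,x}_T)\Big),\\
V(s,x)=\sup_{u\in\cA_s}V^u(s,x).
\end{gather*}

\begin{theorem}[Dynamic Programming Principle, \cite{GolW16}]\label{thm:dpp}
Under the above assumptions $V$ is bounded and Borel, and for all $s\in[0,T]$, $x\in\R^d$ and $\tau\in\cT_{[s,T]}$,
\begin{equation}\label{eqn:dpp}
V(s,x)=\sup_{u\in\cA_s}\E\Big(\int_s^\tau f(t,X^{u,s,x}_t,u_t)\,dt+V(\tau,X^{u,s,x}_\tau)\Big).
\end{equation}
\end{theorem}

\section{Auxiliary Results}

The only result on stochastic equations that we quote is the standard existence and uniqueness theorem, in the following form (see \cite[Theorem 3.1]{Kun04}, and \cite[Theorem 6.2.9]{App09} for the large jumps). An equation of the form (\ref{eqn:sde}), with predictable random coefficients obeying the above Lipschitz and growth bounds and with a deterministic initial condition, has a unique c\`adl\`ag adapted solution $X$. If $\gamma$ vanishes for $|\eta|\geq M$, then $\E\sup_t|X_t|^2<\infty$. In general the jumps with $|\eta|\geq1$ are inserted one at a time. Hence replacing $\gamma$ by $\gamma1_{\{|\eta|<M\}}$ does not change $X$ on the event that $N$ has no atom with $|\eta|\geq M$.

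An \emph{initial condition} will now be a pair $(\theta,\xi)$, where $\theta\in\cT_{[0,T]}$ and $\xi$ is an $\cF_\theta$-measurable random vector in $\R^d$. For $u\in\cA_0$, let $X^{u,\theta,\xi}$ equal $\xi$ on $[0,\theta]$ and solve (\ref{eqn:sde}) on $(\theta,T]$. For bounded $\xi$ this is covered by the quoted theorem, since $X^{u,\theta,\xi}-\xi$ starts from $0$ at time $0$ and has the predictable coefficients $y\mapsto1_{\{t>\theta\}}b(t,\xi+y,u_t)$, and so on. An unbounded $\xi$ is treated separately on the events $\{j\leq|\xi|<j+1\}$, because the indicator of an event of $\cF_\theta$ can be moved inside integrals over $(\theta,t]$. Define the reward
\[
R(\theta,\xi,u)=\int_\theta^T f(t,X^{u,\theta,\xi}_t,u_t)\,dt+h(X^{u,\theta,\xi}_T).
\]
All rewards are bounded by $T\sup|f|+\sup|h|$, and $V^u(s,x)=\E R(s,x,u)$. We first record three consequences of uniqueness.

\begin{lemma}\label{lemma:unique}
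The following assertions hold.
\begin{enumerate}
\item[(i)] If $u\in\cA_s$, then $X^{u,s,x}$ is $\mathbb{F}^s$-adapted. In particular $R(s,x,u)$ is independent of $\cF_s$.
\item[(ii)] Suppose that on an event $G\in\cF_\theta$ we have $(\theta,\xi)=(\theta',\xi')$ and $u_t=u'_t$ for $t>\theta$. Then $R(\theta,\xi,u)=R(\theta',\xi',u')$ a.s.\ on $G$.
\item[(iii)] Let $u,v\in\cA_s$ and $\tau\in\cT_{[s,T]}$, and let $u\oplus v\in\cA_s$ equal $u$ on $[0,\tau]$ and $v$ on $(\tau,T]$. Then a.s.
\[
R(s,x,u\oplus v)=\int_s^\tau f(t,X^{u,s,x}_t,u_t)\,dt+R(\tau,X^{u,s,x}_\tau,v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The solution constructed in $\mathbb{F}^s$ is also a solution in $\mathbb{F}^0$.

(ii) The event $G$ belongs to $\cF_{\theta'}$ as well. Both $1_GX^{u,\theta,\xi}$ and $1_GX^{u',\theta',\xi'}$ solve the equation with control $u$, started from $1_G\xi$ at the stopping time equal to $\theta$ on $G$ and to $T$ off $G$.

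(iii) Put $\xi=X^{u,s,x}_\tau$. The process equal to $X^{u,s,x}$ up to $\tau$ and to $X^{v,\tau,\xi}$ afterwards solves the equation with control $u\oplus v$.
\end{proof}

The next lemma contains the only estimate that we need. No rate of convergence is required.

\begin{lemma}\label{lemma:continuity}
Let $(\theta_n,\xi_n)$ and $(\theta,\xi)$ be initial conditions with $(\theta_n,\xi_n)\to(\theta,\xi)$ a.s. Let $u^n,u\in\cA_0$ satisfy $u^n\to u$ $dt\otimes\Pb$-a.e.\ on $\{t>\theta\}$. Then
\[
\E\big|R(\theta_n,\xi_n,u^n)-R(\theta,\xi,u)\big|\to0 .
\]
\end{lemma}

\begin{proof}
Replace $\gamma$ by $\gamma1_{\{|\eta|<M\}}$, and replace $\xi_n,\xi$ by their projections onto the closed ball of radius $M$ about $0$. By the quoted theorem and Lemma \ref{lemma:unique}(ii), all the rewards are unchanged outside one event of probability at most
\[
T\nu(|\eta|\geq M)+\Pb\big(\textstyle\sup_n|\xi_n|>M\big).
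\]
This tends to $0$ as $M\to\infty$, and the rewards are bounded. So it suffices to prove the lemma after these replacements, with $M$ fixed.

Regard $F(t,y,a)=\big(b(t,y,a),\sigma(t,y,a),\gamma(t,y,a,\cdot)\big)$ as an element of the Hilbert space $\R^d\times\R^{d\times m}\times L^2(\nu;\R^d)$. Since $\int_{|\eta|<M}|\eta|^2\nu(d\eta)<\infty$, the map $F$ is Lipschitz and of linear growth in $y$, uniformly in $(t,a)$. It is continuous in $a$ by dominated convergence. Write $X^n=X^{u^n,\theta_n,\xi_n}$, $X=X^{u,\theta,\xi}$ and
\[
g_n(t)=\E\sup_{r\leq t}|X^n_r-X_r|^2<\infty .
\]
Subtract the two equations, and write $N=\tilde N+dt\,\nu$ on $\{|\eta|\geq1\}$, a set of finite $\nu$-measure. The inequalities of Cauchy-Schwarz and Doob, the It\^o isometry and the Lipschitz property of $F$ give
\[
g_n(t)\leq K\delta_n+K\int_0^tg_n(r)\,dr ,
\]
where $K$ does not depend on $n$ and
\[
\delta_n=\E|\xi_n-\xi|^2+\E\int_0^T\big\|1_{\{t>\theta_n\}}F(t,X_{t-},u^n_t)-1_{\{t>\theta\}}F(t,X_{t-},u_t)\big\|^2dt .
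\]
The last integrand tends to $0$ a.e.\ and is bounded by a constant times $1+\sup_t|X_t|^2$. Hence $\delta_n\to0$, and $g_n(T)\to0$ by Gronwall's lemma. It follows that $h(X^n_T)\to h(X_T)$ in probability, and that
\[
1_{\{t>\theta_n\}}f(t,X^n_t,u^n_t)\to1_{\{t>\theta\}}f(t,X_t,u_t)
\]
in $dt\otimes\Pb$-measure. Bounded convergence finishes the proof.
\end{proof}

We now construct the list of controls. Consider the c\`adl\`ag L\'evy process
\[
Z_t=\Big(W_t,\ \int_0^t\!\!\int_{0<|\eta|<1}\eta\,\tilde N(dr,d\eta)+\int_0^t\!\!\int_{|\eta|\geq1}\eta\,N(dr,d\eta)\Big).
\]
As $N$ is the jump measure of its second component, $\mathbb{F}^s$ is the smallest right-continuous complete filtration to which $(Z_{t\vee s}-Z_s)_t$ is adapted. Let $D_n=\{jT2^{-n}:j=0,\dots,2^n\}$ and $D=\bigcup_nD_n$. For a stopping time $\theta$, let $\lceil\theta\rceil_n$ be the least point of $D_n$ that is not less than $\theta$. These are stopping times, and they decrease to $\theta$.

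Fix a countable dense set $A_0\subset A$ and a point $a_0\in A_0$. Given a family $\cC$ of subsets of $[0,T]\times\Omega$, call a process \emph{$\cC$-simple} if it has the form $\phi(1_{\Gamma_1},\dots,1_{\Gamma_j})$ with $\Gamma_1,\dots,\Gamma_j\in\cC$ and $\phi:\{0,1\}^j\to A_0$. For $p\in D$, let $\cC_p$ consist of the sets
\[
(t,T]\times\Omega\qquad\text{and}\qquad(t,T]\times\{Z_t-Z_r\in O\},\quad p\leq r<t,
\]
where $r,t\in D$ and $O$ is an open ball in $\R^{m+q}$ with rational centre and radius. There are countably many $\cC_p$-simple processes, and they belong to $\cA_p$. Let
\[
(p_k,v^k),\qquad k\in\mathbb{N},
\]
enumerate all pairs consisting of a point $p\in D$ and a $\cC_p$-simple process. Note that $p_k=T$ for some $k$.

For $\theta\in\cT_{[s,T]}$, let $\cK_{s,\theta}$ be the set of $\cF^s_\theta$-measurable maps $\kappa:\Omega\to\mathbb{N}$ such that $p_\kappa\geq\theta$. For such a random index put
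\[
w^\kappa_t=a_01_{\{t\leq\theta\}}+\sum_kv^k_t\,1_{\{\kappa=k,\ t>\theta\}} .
\]
Each set $\{\kappa=k,\ t>\theta\}$ is $\mathbb{F}^s$-predictable. If it is nonempty, then $p_k\geq s$ and so $v^k\in\cA_s$. Therefore $w^\kappa\in\cA_s$. The key fact is that these controls are dense after $\theta$.

\begin{lemma}\label{lemma:density}
For every $\theta\in\cT_{[s,T]}$ and $u\in\cA_s$ there are $\kappa_n\in\cK_{s,\theta}$ such that $w^{\kappa_n}\to u$ $dt\otimes\Pb$-a.e.\ on $\{t>\theta\}$.
\end{lemma}

\begin{proof}
We work on $(0,T]\times\Omega$. Let $\cC$ consist of the sets
\[
(t,T]\times B\qquad\text{and}\qquad(t,T]\times\{\theta\leq r,\ Z_t-Z_r\in O\},\quad r<t,
\]
where $B\in\cF^s_\theta$, $r,t\in D$ and $O$ is a rational ball.

We claim that $u$ is $\sigma(\cC)$-measurable. The classes
\[
\cG_t=\{G\in\cF:(t,T]\times G\in\sigma(\cC)\},\qquad t\in[0,T],
\]
form a right-continuous filtration. Each of them contains $\cF^s_\theta$, and so contains the null sets. For $t\in D$ with $t\geq s$, the right-continuity of $Z$ gives
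\[
Z_t-Z_s=(Z_{t\wedge\theta}-Z_s)+\lim_{n\to\infty}\sum_{r\in D_n,\ r<t}1_{\{\lceil\theta\rceil_n=r\}}(Z_t-Z_r).
\]
The first term is $\cF^s_\theta$-measurable. Each summand is $\cG_t$-measurable, because $\{\lceil\theta\rceil_n=r\}$ belongs to $\cF^s_\theta$ and is contained in $\{\theta\leq r\}$. Thus $Z_t-Z_s$ is $\cG_t$-measurable for these $t$, and by right-continuity for all $t\geq s$. Hence $\cF^s_t\subset\cG_t$ for all $t$. The sets $(t,T]\times G$ with $G\in\cF^s_t$ generate the predictable $\sigma$-algebra, so the claim follows.

Let $\epsilon>0$, and round $u$ to a finite $\epsilon$-net of $A$ contained in $A_0$. Each level set of the rounded process lies in $\sigma(\cC)$. It can therefore be approximated arbitrarily well, for the finite measure $dt\otimes\Pb$, by a set of the algebra generated by $\cC$ \cite[\S13, Theorem D]{Hal50}. This gives a $\cC$-simple process $w=\phi(1_{\Gamma_1},\dots,1_{\Gamma_j})$ with $|w-u|\leq\epsilon$ outside a set of measure at most $\epsilon$.

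The finitely many events $B$ and $\{\theta\leq r\}$ that occur in $\Gamma_1,\dots,\Gamma_j$ generate a finite partition of $\Omega$ into events of $\cF^s_\theta$. Let $G$ be one of its cells. Let $p$ be the least of the occurring times $r$ for which $\theta\leq r$ on $G$, and let $p=T$ if there is none. On $(0,T]\times G$ each $\Gamma_i$ is either empty or coincides with a member of $\cC_p$. So $w=v^k$ there, for some $k$ with $p_k=p$. Setting $\kappa=k$ on $G$ defines an index $\kappa\in\cK_{s,\theta}$ with $w^\kappa=w$ on $\{t>\theta\}$. It remains to take $\epsilon=2^{-n}$ and apply the Borel-Cantelli lemma.
\end{proof}

Put $J_k(t,y)=\E R(t,y,v^k)$. By Lemma \ref{lemma:continuity}, each $J_k$ is continuous on $[0,T]\times\R^d$. The expected reward of $w^\kappa$ is computed by the classical proof of the strong Markov property for Feller processes.

\begin{lemma}\label{lemma:markov}
If $\theta\in\cT_{[s,T]}$, $\xi$ is $\cF^s_\theta$-measurable and $\kappa\in\cK_{s,\theta}$, then
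\[
\E R(\theta,\xi,w^\kappa)=\E J_\kappa(\theta,\xi).
\]
\end{lemma}

\begin{proof}
Fix $k$, and take $n$ so large that $p_k\in D_n$. Let $\theta_n=\lceil\theta\rceil_n$ and, coordinatewise, $\xi_n=2^{-n}\lfloor2^n\xi\rfloor$. The event $\{\kappa=k\}$ is the disjoint union of countably many nonempty events
\[
G=\{\kappa=k,\ \theta_n=t,\ \xi_n=y\}\in\cF_t .
\]
For each of them $t\leq p_k$, so that $v^k\in\cA_t$. By Lemma \ref{lemma:unique}(i) and (ii), $R(\theta_n,\xi_n,v^k)$ agrees on $G$ with $R(t,y,v^k)$, which is independent of $G$ and has mean $J_k(t,y)$. Summing over $G$ gives
\[
\E\big(1_{\{\kappa=k\}}R(\theta_n,\xi_n,v^k)\big)=\E\big(1_{\{\kappa=k\}}J_k(\theta_n,\xi_n)\big).
\]
By Lemma \ref{lemma:continuity} and the continuity of $J_k$, the same holds with $(\theta,\xi)$ in place of $(\theta_n,\xi_n)$. On $\{\kappa=k\}$ we have $R(\theta,\xi,v^k)=R(\theta,\xi,w^\kappa)$ by Lemma \ref{lemma:unique}(ii). Now sum over $k$.
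\end{proof}

\section{The Proof of DPP}

\begin{proof}[Proof of Theorem \ref{thm:dpp}]
Define the bounded Borel function
\[
U(t,y)=\sup\{J_k(t,y):p_k\geq t\}.
\]
For $s\in[0,T]$, $\theta\in\cT_{[s,T]}$ and $\cF^s_\theta$-measurable $\xi$, we have
\begin{equation}\label{eqn:chain}
\begin{split}
\sup_{v\in\cA_s}\E R(\theta,\xi,v)&=\sup_{\kappa\in\cK_{s,\theta}}\E R(\theta,\xi,w^\kappa)\\
&=\sup_{\kappa\in\cK_{s,\theta}}\E J_\kappa(\theta,\xi)=\E U(\theta,\xi).
\end{split}
\end{equation}
The first equality follows from Lemmas \ref{lemma:density} and \ref{lemma:continuity}, and the second from Lemma \ref{lemma:markov}. For the third, note that $J_\kappa(\theta,\xi)\leq U(\theta,\xi)$ for every $\kappa\in\cK_{s,\theta}$, and that for $\epsilon>0$ the index
\[
\kappa=\min\{k:p_k\geq\theta,\ J_k(\theta,\xi)>U(\theta,\xi)-\epsilon\}
\]
belongs to $\cK_{s,\theta}$.

Taking $(\theta,\xi)=(s,x)$ in (\ref{eqn:chain}) gives $V(s,x)=U(s,x)$. Since $s$ and $x$ are arbitrary, $V=U$. In particular $V$ is bounded and Borel.

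Now fix $u\in\cA_s$. By Lemma \ref{lemma:unique}(i), $X^{u,s,x}_\tau$ is $\cF^s_\tau$-measurable, so we may take $(\theta,\xi)=(\tau,X^{u,s,x}_\tau)$ in (\ref{eqn:chain}). With Lemma \ref{lemma:unique}(iii) this gives
\begin{equation}\label{eqn:fixed}
\sup_{v\in\cA_s}V^{u\oplus v}(s,x)=\E\Big(\int_s^\tau f(t,X^{u,s,x}_t,u_t)\,dt+V(\tau,X^{u,s,x}_\tau)\Big).
\end{equation}
Since $u\oplus u=u$, the left side lies between $V^u(s,x)$ and $V(s,x)$. Its supremum over $u\in\cA_s$ is therefore $V(s,x)$, which proves (\ref{eqn:dpp}).
\end{proof}

\begin{remark}
The two bounds on (\ref{eqn:fixed}) hold for every $\tau$. Hence (\ref{eqn:dpp}) remains true when $\tau=\tau^u\in\cT_{[s,T]}$ depends on the control. A DPP of this stronger form was obtained in \cite{BonP23} under the hypotheses of that paper.
\end{remark}

\end{document}
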